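\documentclass[1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\begin{frontmatter}

\title{Globally identifiable reparametrizations of compartment models\\ that preserve positivity}
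\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A globally identifiable reparametrization rewrites an ODE model so that its coefficients are determined by its input-output equations. The known constructions can turn nonnegative amounts into variables that change sign. We ask whether this can be avoided. For a strongly connected linear compartment model whose rates range over a compact box of positive values, we prove that there is such a reparametrization which is again compartmental, if inputs and outputs may be spread over several compartments. Its size is polynomial in the size of the model and does not depend on the box. Without strong connectivity, this fails for a model with four compartments. When all positive rates are allowed, we settle the question for all bidirectional tree models with one input and one output: the answer is positive exactly for four explicit families. It is negative for the two-compartment pharmacokinetic model with first-order absorption and unknown volume. The negative results exclude positive polynomial systems of any dimension and degree whose right-hand sides vanish at the origin.
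\end{abstract}

\end{frontmatter}

\section{Introduction}

When several parameter values of an ODE model explain the same data, a numerical fit may return any one of them. A remedy is to pass to a model that has the same input-output (IO) equations and whose coefficients lie in the field $\FF$ generated by the coefficients of these equations. In epidemiology and pharmacokinetics, the states of a model are amounts and its parameters are rates of transfer. It is desirable that the new model can be read in the same way.

Several constructions of identifiable models are available. Scalings of linear compartment models are studied in~\cite{MS,BD}. They respect signs, but they aim at local identifiability and do not always exist. By~\cite{MOS}, every linear model has a globally identifiable linear reparametrization, with no condition on signs. Falkensteiner, Ovchinnikov and Sendra~\cite{FOS} remove the finite ambiguity of locally identifiable models by means of witness varieties, and they show for first-order IO-equations that the polynomial form of a model can be kept whenever this removal is possible. For the SEIR model, their method gives a system containing the equation $z_2'=-I(N-bz_1)/N$, whose flow leaves the nonnegative orthant. The same holds for the identifiable SEIR systems of~\cite{CV}.

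In this paper, we ask whether \emph{positivity} can be kept. We have not found this question in the literature. For SEIR, the answer is yes: the model is equivalent to one with relapse, whose progression and recovery rates are the arithmetic and the harmonic mean of the original ones (Example~\ref{ex:seir}). In general, the answer depends on the range of the parameters. Our main contributions are the following.
\begin{itemize}
\item If the rates take all positive values, we determine the bidirectional tree models with one input and one output that have a positive realization over $\FF$ (Theorem~\ref{thm:tree}). They form four families, and for these the number of compartments need not grow. For all other such models, neither additional states nor nonlinear terms help.
\item If the rates lie in a compact box of positive values, then every strongly connected linear compartment model has a compartmental realization over $\FF$ (Theorem~\ref{thm:box}). The realization depends on the box, but the number of its compartments has a polynomial bound that does not. Strong connectivity cannot be dropped (Proposition~\ref{prop:four}).
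\end{itemize}
Throughout, positive realizations are polynomial with right-hand sides vanishing at the origin, inputs and outputs may be spread over several compartments, and sign conditions are imposed for generic parameter values.

Positive realizations of one numerical transfer function are well understood through invariant polyhedral cones~\cite{OMK,OC,vdH}, and we use this description. Our problem is to choose one realization for a whole family, rationally in the coefficients of the IO-equations. It is a parametric relative of the question whether a series with a nonnegative representation over $\RR$ has one over $\mathbb{Q}$, which is studied under the name of Fatou extensions~\cite{BR}. Our obstruction adapts the classical argument that a semialgebraic set is not basic if a hypersurface bounds it in one place and runs through its interior in another~\cite{ABR}.

The paper is organized as follows. Section~\ref{sec:prel} contains the definitions and two reductions for linear models. Section~\ref{sec:all} develops the obstruction, classifies tree models, and ends with examples from epidemiology and pharmacokinetics. Section~\ref{sec:box} treats compact ranges of parameters.

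\section{Preliminaries}\label{sec:prel}

Let $\bc=(c_1,\ldots,c_k)$ be parameters and $\KK=\RR(\bc)$. We consider systems
\begin{equation}\label{eq:sys}
\Sigma=\begin{cases}\bx'=\mathbf{f}(\bx,\bu),\\ \by=\mathbf{g}(\bx,\bu),\end{cases}
\end{equation}
where $\mathbf{f}$ and $\mathbf{g}$ are polynomial with coefficients in $\KK$. Inequalities between vectors or matrices are meant entrywise.

\subsection{Identifiability and positive realizations}

\begin{definition}[IO-identifiability, see~\cite{FOS,OPT}]
The equations $\bx'=\mathbf{f}$ make $\KK[\bx]\{\bu\}$ a differential ring. The \emph{IO-ideal} of $\Sigma$ is the kernel of the differential homomorphism $\KK\{\by,\bu\}\to\KK[\bx]\{\bu\}$ with $\by\mapsto\mathbf{g}$. The \emph{field of IO-identifiable functions} is the smallest field $\RR\subseteq\FF\subseteq\KK$ over which this ideal has generators. An \emph{$\FF$-realization} of $\Sigma$, or \emph{globally identifiable reparametrization}, is a system~\eqref{eq:sys} with coefficients in $\FF$, with any number of states, that has the same IO-ideal.
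\end{definition}

A \emph{range} $\Omega$ is either $\RR^k_{>0}$ or a compact box in $\RR^k_{>0}$ with nonempty interior. \emph{Generic} means outside a proper algebraic subset.

\begin{definition}[Positive realizations]\label{def:pos}
The system~\eqref{eq:sys} is \emph{positive on $\Omega$} if $\mathbf{f}$ and $\mathbf{g}$ vanish at $(\bx,\bu)=0$ and, for generic $\bc\in\Omega$ and all $\bx,\bu\geq0$, we have $\mathbf{g}\geq0$, and $f_i\geq 0$ whenever $x_i=0$.
\end{definition}

This includes all mass-action systems without constant production whose outputs are nonnegative combinations of concentrations. A linear system
\begin{equation}\label{eq:lin}
\bx'=A\bx+B\bu,\qquad \by=C\bx
\end{equation}
is positive if and only if $B$, $C$ and the off-diagonal entries of $A$ are nonnegative.

\begin{definition}[Compartment models]
A positive system~\eqref{eq:lin} is \emph{compartmental} if the column sums of $A$ are at most $0$. The entry $A_{ij}$, $i\neq j$, is the rate of the flow $j\to i$, and minus the $j$-th column sum is the rate of the \emph{leak} at $j$. A \emph{linear compartment model} is the compartmental system given by a directed graph and a set of leaks, with an independent parameter for every edge and every leak, in which each input enters one compartment and each output is one compartment.
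\end{definition}

\begin{example}[SEIR model]\label{ex:seir}
With $\beta=b/N$, the SEIR model of~\cite{FOS} is
\[
S'=-\beta SI,\qquad E'=\beta SI-\nu E,\qquad I'=\nu E-aI,\qquad y=I,
\]
and $\FF=\RR(\beta,a+\nu,a\nu)$. Put
\[
k_1=\frac{a+\nu}{2},\qquad k_2=\frac{(a-\nu)^2}{2(a+\nu)},\qquad k_3=\frac{2a\nu}{a+\nu}.
\]
These are nonnegative elements of $\FF$. In the variables $\tilde S=\nu S/k_1$ and $\tilde E=(\nu E+(k_1-a)I)/k_1$, the model becomes
\[
\tilde S'=-\beta\tilde SI,\qquad \tilde E'=\beta\tilde SI-k_1\tilde E+k_2I,\qquad I'=k_1\tilde E-(k_2+k_3)I,\qquad y=I.
\]
This is an $\FF$-realization that is positive on $\RR^3_{>0}$. As in~\cite{FOS}, models are compared through their IO-equations. We do not require the change of variables to preserve the orthant.
\end{example}

\subsection{Linear models}

\begin{lemma}\label{lem:lift}
Let $(A,B,C)$ and $(\tilde A,\tilde B,\tilde C)$ be linear systems over $\KK$. If there is a surjective linear map $P$ with $AP=P\tilde A$, $B=P\tilde B$ and $\tilde C=CP$, then they have the same IO-ideal.
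\end{lemma}
\begin{proof}
The substitution $\bx\mapsto P\bz$ is an injective differential homomorphism $\KK[\bx]\{\bu\}\to\KK[\bz]\{\bu\}$ that sends $C\bx$ to $\tilde C\bz$.
\end{proof}

The \emph{transfer function} of~\eqref{eq:lin} is $H=C(sI-A)^{-1}B$. It is the Laplace transform of the \emph{impulse response} $Ce^{tA}B$, which is nonnegative for $t\geq0$ if the system is positive. For one input and one output, we write $H=q/p$ with $p,q\in\KK[s]$ coprime and $q$ monic. The system is \emph{minimal} if $\deg p$ is the number of states. In this case, the IO-ideal is the differential ideal generated by $p(\partial)y-q(\partial)u$, and $\FF$ is generated by the coefficients of $p$ and $q$.

\begin{lemma}\label{lem:linearize}
If a minimal system with one input and one output has an $\FF$-realization that is positive on $\Omega$, then $q/p$ is the transfer function of a linear system over $\FF$ that is positive on $\Omega$.
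\end{lemma}
\begin{proof}
Let $\tilde A\bx+\tilde Bu$ and $\tilde C\bx+\tilde Du$ be the linear parts of the right-hand sides of the realization. Applying Definition~\ref{def:pos} on the coordinate axes near $0$ shows that $\tilde B$, $\tilde C$ and the off-diagonal entries of $\tilde A$ are nonnegative. Since $\mathbf{f}(0,0)=0$, the derivation preserves the ideal $\mathfrak m=(\bx,u,u',\ldots)$, and it acts on $\mathfrak m/\mathfrak m^2$ as the derivation of the linearized system. Hence $p(\partial)y=q(\partial)u$ holds for the linearized system. So $q/p=\tilde C(sI-\tilde A)^{-1}\tilde B+\tilde D$, and letting $s\to\infty$ gives $\tilde D=0$.
\end{proof}

\section{Positive realizations for all positive rates}\label{sec:all}

In this section, we first derive an obstruction that is valid on any range. We then apply it to tree models with $\Omega=\RR^k_{>0}$.

\subsection{Technical preparation: an obstruction}\label{sec:obstruction}

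Let $\Sigma$ be a minimal linear system with one input and one output that is positive on $\Omega$. Let $\bh=(h_1,\ldots,h_\ell)$ be those coefficients of $p$ and $q$ that do not lie in $\RR$. We assume that they are defined on all of $\Omega$ and algebraically independent, so that $\FF$ is the field of rational functions on $\RR^\ell$. Let $\cS\subseteq\RR^\ell$ be the closure of $\bh(\Omega)$. If $\theta\in\FF$ is nonnegative for generic $\bc\in\Omega$, then the product of its numerator and denominator is nonnegative on $\cS$ by continuity. In this case, we say that $\theta$ is \emph{nonnegative on $\cS$}.

Let $\cN\subseteq\RR^\ell$ be the set of points at which the leading coefficient of $p$ is nonzero and the impulse response of $q/p$ takes a negative value. This set is open.

\begin{definition}
The system $\Sigma$ is \emph{obstructed} on $\Omega$ if any finitely many nonzero elements of $\FF$ that are nonnegative on $\cS$ are simultaneously defined and positive at some point of $\cN$.
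\end{definition}

\begin{lemma}\label{lem:obstructed}
If $\Sigma$ is obstructed on $\Omega$, then it has no $\FF$-realization that is positive on $\Omega$.
\end{lemma}
\begin{proof}
Otherwise, take $(\tilde A,\tilde B,\tilde C)$ from Lemma~\ref{lem:linearize}. The nonzero entries of $\tilde B$ and $\tilde C$ and the nonzero off-diagonal entries of $\tilde A$ are positive on a nonempty open subset of $\cN$. Specialize at a point of this subset where the diagonal of $\tilde A$ is also defined. We obtain a positive system whose impulse response takes a negative value, which is impossible.
\end{proof}

A zero of a polynomial is called \emph{smooth} if the gradient does not vanish there.

\begin{lemma}\label{lem:wall}
The system $\Sigma$ is obstructed on $\Omega$ if there is an irreducible $\Delta\in\RR[\bh]$ such that
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=*]
\item $\Delta$ has a smooth zero in the interior of $\cS$, and
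\item $\Delta$ has a smooth zero with an open neighborhood $U$ such that one of the sets $U\cap\{\Delta>0\}$ and $U\cap\{\Delta<0\}$ lies in $\cS$ and the other lies in $\cN$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let finitely many $\theta_i\neq0$ be nonnegative on $\cS$. Write $\theta_i=\Delta^{e_i}\eta_i$, where $e_i\in\mathbb{Z}$ and the numerator and denominator of $\eta_i$ are coprime to $\Delta$. Near a smooth zero, the zeros of $\Delta$ form a manifold of dimension $\ell-1$. Those at which some $\eta_i$ is zero or undefined form a set of smaller dimension. So we may move both smooth zeros to points where all $\eta_i$ are defined and nonzero.

Near the first point, $\Delta$ changes sign and $\theta_i$ does not. Hence every $e_i$ is even. Near the second point, $\theta_i$ therefore has the same sign on both sides of $\Delta=0$. This sign is positive because one side lies in $\cS$, and the other side lies in $\cN$.
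\end{proof}

We will mostly take for $\Delta$ the resultant of $p$ and $q$. A parameter point is called \emph{regular} if the map to all coefficients of $p$ and all non-leading coefficients of $q$ is a submersion there. If a regular point exists, these coefficients are algebraically independent.

\begin{lemma}\label{lem:cancel}
The system $\Sigma$ is obstructed on $\RR^k_{>0}$ if the following conditions hold.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item At some positive regular point, $p$ and $q$ have a common real root.
\item For one of the parameters, say $\eps$, the polynomials $p$ and $q$ have a common root whenever $\eps=0$. At some regular point where $\eps=0$ and the other parameters are positive, this common root is unique, and it is a simple real root of $p$ that exceeds the real parts of all other roots of $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be the resultant of $p$ and $q$, which is an irreducible polynomial in their coefficients. Suppose that, at some point, $p$ and $q$ have exactly one common root $\rho$ and that it is a simple root of $p$. Continue $\rho$ as a root of $p$. Nearby, $\Delta$ is $q(\rho)$ times a nonvanishing function. Varying the constant term of $q$ shows that the point is a smooth zero.

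At the point in (C1), write $p=(s-\rho)p_1$ and $q=(s-\rho)q_1$. All nearby coefficient vectors are attained at positive regular points. So we may perturb $p_1$ and $q_1$ to be coprime and nonzero at $\rho$. This gives (W1).

Near the image of the point in (C2), the impulse response has for large $t$ the sign of the residue $R=q(\rho)/p'(\rho)$, provided that $R\neq0$. Thus the side $R<0$ lies in $\cN$. As a function of the parameters, $R$ has a nonzero gradient and vanishes on $\eps=0$. So it is $\eps$ times a nonvanishing function, and this function is positive because $\Sigma$ is positive. Since a submersion is open, all nearby coefficient vectors with $R>0$ are attained with $\eps>0$. This gives (W2).
\end{proof}

\subsection{Technical results: tree models}

A \emph{tree model} is a linear compartment model with one input and one output whose graph is a tree with every edge present in both directions. Let $n$ be the number of compartments. We number the compartments on the path from the input to the output by $1,\ldots,r$. Put $\chi=\det(sI-A)$. Since this path is unique, Cramer's rule gives
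\[
H=\frac{\kappa q}{\chi}=\frac qp,\qquad p=\frac{\chi}{\kappa}.
\]
Here $\kappa$ is the product of the rates along $1\to\cdots\to r$, and $q$ is the characteristic polynomial of the principal submatrix of $A$ on the compartments off the path. In a strongly connected model with one input and one output, $\chi$ is coprime over $\KK$ to the cofactor in Cramer's rule~\cite[Proposition~3.19]{GHMS}. So tree models are minimal.

For positive rates, $A$ is diagonally similar to a symmetric matrix. Hence $\chi$ and $q$ have only real roots, and $H$ has only simple poles. In particular, the roots of $\chi$ are generically distinct. By the Perron--Frobenius theorem, the roots of $q$ are negative, and those of $\chi$ are at most $0$ and are negative if there is a leak.

The next lemma is the classical continued fraction construction of Stieltjes. For the choice $\psi=\chi'/n$, see also~\cite{Sch}.

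\begin{lemma}\label{lem:chain}
Let $\chi,\psi\in\FF[s]$ be monic of degrees $n$ and $n-1$. Suppose that, for generic $\bc\in\Omega$, the roots of $\chi$ are real, distinct and at most $0$, and the residues of $\psi/\chi$ at them are positive. Then there is a system over $\FF$, compartmental on $\Omega$, with graph $1\rightleftarrows\cdots\rightleftarrows n$ and no leak outside $n$, whose transfer functions from $1$ to $1$ and from $1$ to $n$ are $\psi/\chi$ and $\gamma/\chi$ for a generically positive $\gamma\in\FF$.
\end{lemma}
\begin{proof}
Put $\chi_0=\chi$ and $\chi_1=\psi$. Their roots strictly interlace. So the Euclidean algorithm gives monic polynomials $\chi_i$ of degree $n-i$ with
\[
\chi_{i-1}=(s+d_i)\chi_i-g_i\chi_{i+1}\quad(1\leq i<n),\qquad \chi_{n-1}=s+d_n,
\]
where $d_i,g_i\in\FF$ and $g_i>0$. The symmetric tridiagonal matrix $J$ with diagonal entries $d_i$ and off-diagonal entries $\sqrt{g_i}$ satisfies $\det(sI+J)=\chi$. It is positive semidefinite, and its proper leading blocks are definite by strict interlacing. Hence its pivots $a_1=d_1$, $a_{i+1}=d_{i+1}-g_i/a_i$ satisfy $a_1,\ldots,a_{n-1}>0$ and $a_n\geq0$. Give $i\to i+1$ the rate $a_i$, give $i+1\to i$ the rate $g_i/a_i$, and let $a_n$ be the leak at $n$. The total outflow rate of $i$ is then $d_i$, and the recurrence gives the stated transfer functions with $\gamma=a_1\cdots a_{n-1}$.
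\end{proof}

We verify (C1) and (C2) by growing the tree one compartment at a time. Attaching leaves is also used in~\cite{BGMSS} to study local identifiability.

\begin{lemma}\label{lem:grow}
Let $\Sigma$ be a tree model with exactly one leak and $r\geq2$.
\begin{enumerate}
\item It has a positive regular point.
\item If $r<n$, it satisfies \textup{(C2)}.
\item If $r<n$, it satisfies \textup{(C1)}, except possibly when $r=2$ and compartment $1$ is a leaf without a leak.
\end{enumerate}
\end{lemma}
\begin{proof}
We compare $\Sigma$ with a model $\Sigma_0$ that has $n-1$ compartments, exactly one leak, and distinct input and output. Its data carry the index $0$. In each of the three constructions below, the rates of $\Sigma$ are written in terms of those of $\Sigma_0$ and new coordinates, one of which is $\eps$. We work near a base point with $\eps=0$ that lies over a positive regular point of $\Sigma_0$. The coefficients of $p$ and $q$ are smooth near the base point, and the rates are positive for $\eps>0$.

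If the coefficient map is a submersion at the base point, then $\Sigma$ has positive regular points. Suppose in addition that $q$ has a simple real root $\zeta$ there, and that $p(\zeta)$ takes both signs on $\eps=0$ arbitrarily close to the base point, where $\zeta$ is continued as a root of $q$. Then $p(\zeta)$ takes both signs on a small half-ball $\eps>0$. So it vanishes somewhere in this half-ball, and (C1) holds. Note also that, if $\Sigma_0$ satisfies (C1), the proof of Lemma~\ref{lem:cancel} provides a positive regular point at which the common root $\zeta$ is simple for $q_0$. Then $p_0(\zeta)$ takes both signs nearby.

\smallskip\noindent\emph{Construction 1: a leaf off the path.}
Let $w$ be a leaf off the path, with neighbor $v$. Obtain $\Sigma_0$ by deleting $w$ and, if $w$ carries the leak, moving the leak to $v$. If $w$ has no leak, give $v\to w$ the rate $\eps$ and $w\to v$ the rate $z$, and put $\phi=s$. Otherwise, let $\alpha$ be the leak rate of $\Sigma_0$. Give $v\to w$, $w\to v$ and the leak at $w$ the rates $\alpha$, $\eps$ and $z-\eps$, and put $\phi=-\alpha$. In both cases, eliminating $w$ adds $\eps\phi/(s+z)$ to the entry $(v,v)$ of $sI-A_0$. Let a dot denote the derivative with respect to this entry. Then
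\[
(p,q)=(s+z)(p_0,q_0)+\eps\phi\,(\dot p_0,\dot q_0).
\]
At $\eps=0$, the old parameters give all tangent vectors whose two components vanish at $s=-z$. The derivatives in $z$ and $\eps$ complete them to a spanning set if $\phi\,(p_0\dot q_0-q_0\dot p_0)$ is nonzero at $-z$. Now $(p_0\dot q_0-q_0\dot p_0)/p_0^2=\dot H_0$ is minus the product of the entries $(r,v)$ and $(v,1)$ of $(sI-A_0)^{-1}$. It is nonzero by strong connectivity. So the base point is regular for all but finitely many $z>0$. Taking $z\neq-\zeta$, we see that (C1) passes from $\Sigma_0$ to $\Sigma$.

We may also choose the regular point of $\Sigma_0$ so that $p_0$ and $q_0$ are coprime, and then $z$ so small that $-z$ exceeds all their roots. This gives (C2) for $\Sigma$.

\smallskip\noindent\emph{Construction 2: the first edge of the path.}
Let $r\geq3$, and obtain $\Sigma_0$ by merging compartments $1$ and $2$. Give both flows between $1$ and $2$ the rate $1/\eps$. Give every other flow or leak out of $1$ or $2$ twice its rate in $\Sigma_0$, and keep the remaining rates. Then
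\[
sI-A=L+\eps^{-1}(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^T
\]
with $L$ independent of $\eps$. The determinant is affine in $\eps^{-1}$. The coefficient of $\eps^{-1}$ is the determinant of the matrix obtained from $L$ by replacing the first two rows, and then the first two columns, by their sum. That matrix is $sI-A_0$ with one column doubled. Thus $\eps\chi=2\chi_0+\eps\det L$ and $\eps\kappa=2\kappa_0$, so
\[
p=p_0+\eps\,\frac{\det L}{2\kappa_0},\qquad q=q_0.
\]
Since $\det L$ is monic of degree $n$, the base point is regular, and (C1) passes from $\Sigma_0$ to $\Sigma$.

\smallskip\noindent\emph{Construction 3: the input is a leaf without a leak.}
Let $r\geq3$ and $r<n$. Obtain $\Sigma_0$ by deleting compartment $1$ and moving the input to $2$. Give $1\to2$ the rate $a$ and $2\to1$ the rate $\eps$. At $\eps=0$, we have $p=(1+s/a)p_0$ and $q=q_0$. Choose the regular point of $\Sigma_0$ so that $q_0$ is squarefree and coprime to $p_0$, and put $a=-\zeta$ for a root $\zeta$ of $q_0$. The old parameters give all tangent vectors whose first component vanishes at $\zeta$, and $\partial p/\partial a$ does not vanish at $\zeta$. So the base point is regular. Since $p(\zeta)$ changes sign as $a$ varies, $\Sigma$ satisfies (C1).

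\smallskip\noindent\emph{Proof of 1 and 2.}
For $n=r=2$, let $a$, $b$ and $e$ be the rates of $1\to2$, $2\to1$ and the leak. Then $\kappa=a$ and $\chi=s^2+(a+b+e)s+\chi(0)$, where $\chi(0)$ is $eb$ or $ea$. So every positive point with $b\neq e$ is regular. Constructions 1 and 2 give statement 1 by induction, and Construction 1 then gives statement 2.

\smallskip\noindent\emph{Proof of 3.}
We use induction on $n$. Let $r\geq3$. If $1$ is a leaf without a leak, Construction 3 applies. Otherwise, the merged compartment in Construction 2 has the leak or a neighbor off the path, so the induction hypothesis applies to $\Sigma_0$.

Let $r=2$. Then $1$ has the leak or a neighbor off the path. If $n\geq4$, we can delete a leaf off the path so that this remains true, and Construction 1 applies.

It remains to treat $r=2$, $n=3$. Let compartment $3$ be attached to $j\in\{1,2\}$. Let $a,b,e$ be as above, let $\alpha$ and $\beta$ be the rates of $j\to3$ and $3\to j$, and let $d_1,d_2,z$ be the total outflow rates of $1,2,3$. Then $\kappa=a$, $q=s+z$, and
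\[
\chi=(s+z)\bigl((s+d_1)(s+d_2)-ab\bigr)-\alpha\beta(s+d_{3-j}),\qquad \chi(-z)=\alpha\beta(z-d_{3-j}).
\]
So $p$ and $q$ have a common root on the hyperplane $z=d_{3-j}$. There are four cases:
\[
\begin{array}{c|c|c|c|c}
j&\text{leak at}&\text{hyperplane}&d_j&\chi(0)\\\hline
2&1&z=\beta=a+e&b+\alpha&eb\beta\\
1&1&z=\beta=b&a+\alpha+e&eb\beta\\
1&2&z=\beta=b+e&a+\alpha&ea\beta\\
1&3&z=\beta+e=b&a+\alpha&e\alpha b
\end{array}
\]
Take a positive point of the hyperplane and a tangent vector killed by the coefficient map. The vector kills $\chi(-z)$, so it is tangent to the hyperplane. It also kills $a$, $z$, $\chi(0)$ and $d_1+d_2+z$, hence $d_j$. In each row of the table, the five rates on the hyperplane are smooth functions of $a,z,d_j,\chi(0)$. So the vector is zero. There are five rates and five coefficients, so the point is regular.
\end{proof}

\subsection{Main theorem for tree models}

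\begin{theorem}\label{thm:tree}
Let $\Sigma$ be a tree model with $n$ compartments, $r$ of which lie on the path from the input to the output, and let $\Omega=\RR^k_{>0}$. The following are equivalent.
\begin{enumerate}
\item $\Sigma$ has an $\FF$-realization that is positive on $\Omega$.
\item $\Sigma$ has an $\FF$-realization with $n$ states that is compartmental on $\Omega$.
\item One of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $r=1$;
\item $r=n$;
\item $r=2$, and the input compartment is a leaf without a leak;
\item $r=n-1$, and there is no leak.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 1. To see that 3 implies 2, it suffices to find a compartmental system over $\FF$ with $n$ states and transfer function $H$, since such a system is again minimal.

In case (a), $H=q/\chi$ is a diagonal entry of the resolvent of a symmetric matrix. Its residues are nonnegative, and generically nonzero by minimality. Apply Lemma~\ref{lem:chain} with $\psi=q$.

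In case (b), $H=\kappa/\chi$. Apply Lemma~\ref{lem:chain} with $\psi=\chi'/n$ and take the output $(\kappa/\gamma)x_n$.

In case (c), let $a$ and $b$ be the rates of $1\to2$ and $2\to1$. Let $H_2$ be the transfer function from $2$ to $2$ after compartment $1$ and its edges are deleted. Eliminating $x_1$ gives
\[
a/H=(s+a)/H_2+bs.
\]
We have $a=\kappa\in\FF$. Since $H_2$ does not involve $a$, setting $s=-a$ gives $b=-1/H(-a)\in\FF$. Hence $H_2\in\FF(s)$. Keep compartment $1$ and replace the rest by the system that case (a) gives for $H_2$.

In case (d), $\chi=s\tilde\chi$ and $q=s+z$ with $z>0$. Apply Lemma~\ref{lem:chain} to $\tilde\chi$ and $\tilde\chi'/(n-1)$, and let the leak of the resulting system flow into a new compartment $n$. The transfer functions to $n-1$ and $n$ are positive $\FF$-multiples of $1/\tilde\chi$ and $1/(s\tilde\chi)$. So $H=\kappa/\tilde\chi+\kappa z/(s\tilde\chi)$ is a nonnegative combination of them over $\FF$.

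Now suppose that 3 fails. By Lemma~\ref{lem:obstructed}, it suffices to show that $\Sigma$ is obstructed. If there is exactly one leak, this follows from Lemmas~\ref{lem:cancel} and~\ref{lem:grow}. If there are several, set all but one of them to zero, keeping the leak of the input compartment if it has one. The resulting model still violates 3, so it is obstructed. It has the same coefficient space as $\Sigma$, and its set $\cS$ is contained in that of $\Sigma$. Hence $\Sigma$ is obstructed as well.

Finally, suppose that there is no leak, so that $n\geq r+2$. Let $w$ be a leaf off the path with neighbor $v$, and let $\eps$ be the rate of $w\to v$. Obtain $\Sigma_0$ by deleting $w$ and turning $v\to w$ into a leak. Then $\Sigma_0$ violates 3, so it is obstructed. Write $p=s\tilde p$ and $q=s\tilde q+t$ with $t=q(0)$, and let $\tilde\bh$ be the coefficient vector of $(\tilde p,\tilde q)$. For positive rates we have $t>0$, and at $\eps=0$ we have $(\tilde p,\tilde q,t)=(p_0,q_0,0)$. The functions $\tilde\bh,t$ are algebraically independent: in a relation, we could cancel a power of $t$ and set $\eps=0$ to obtain a relation for $\Sigma_0$.

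Let finitely many $\theta_i\neq0$ be nonnegative on $\cS$. Write $\theta_i=t^{e_i}\eta_i$, where $\eta_i(\tilde\bh,0)$ is a well-defined nonzero rational function. Letting $\eps\to0^+$ at generic values of the other rates shows that $\eta_i(\tilde\bh,0)$ is nonnegative on the set $\cS_0$ of $\Sigma_0$. So all of these functions are positive on a nonempty open subset of $\cN_0$. For a generic point $\tilde\bh$ of this subset and small $t>0$, the point $(\tilde\bh,t)$ lies in $\cN$, and all $\theta_i$ are positive there.
\end{proof}

\begin{remark}
A tree model is locally identifiable if and only if $r\leq2$ and it has at most one leak~\cite[Theorem~5.2]{BGMSS}. So the obstruction occurs among the locally identifiable models that are the main subject of~\cite{FOS}. The four models in the table above are the smallest such trees.
\end{remark}

\subsection{Examples}

\begin{example}[Several latent stages]
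In the SEIR model, replace $E$ by a chain of $n-1$ latent stages with independent rates $\nu_1,\ldots,\nu_{n-1}$, and put $\chi=(s+a)\prod_i(s+\nu_i)$. Then $\chi(\partial)I$ is a constant multiple of $SI$. Eliminating $S$ gives the IO-equation
\[
y\,\chi(\partial)y'-y'\,\chi(\partial)y+\beta y^2\,\chi(\partial)y=0.
\]
So $\FF$ is generated by $\beta$ and the coefficients of $\chi$, and the $n$ rates are identifiable only up to order. Apply Lemma~\ref{lem:chain} with $\psi=\chi'/n$, call the last compartment $I$, and feed $\beta SI$ into the first. The same elimination gives the same equation. We obtain a globally identifiable mass-action model with the same number of states, valid for generic positive rates. For $n=2$, it is the model of Example~\ref{ex:seir}.
\end{example}

\begin{example}[Oral absorption]
The two-compartment pharmacokinetic model with first-order absorption and unknown volume $1/\gamma$ is
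\[
x_1'=-ax_1+u,\qquad x_2'=ax_1-(e+b)x_2+zx_3,\qquad x_3'=bx_2-zx_3,\qquad y=\gamma x_2.
\]
Its transfer function is
\[
H=\frac{\gamma a(s+z)}{(s+a)g},\qquad g=s^2+(e+b+z)s+ez.
\]
Where $\gamma az\neq0$, the map from the five parameters to $(\gamma a,z,a,g)$ is a local diffeomorphism. Multiplication of monic polynomials is a local diffeomorphism at coprime pairs. So such a point is regular if $g(-a)\neq0$. Since $g(-z)=-bz$, every positive point with $a=z$ gives (C1). For $b=0$, we have $g=(s+e)(s+z)$, so a point with $0<z<e<a$ gives (C2). Therefore this locally identifiable model has no $\FF$-realization that is positive on $\RR^5_{>0}$.
\end{example}

\section{Positive realizations on compact ranges}\label{sec:box}

Condition (C2) requires a rate that tends to zero, so it does not apply if the rates are confined to a compact box. We will show that strongly connected models then always have compartmental $\FF$-realizations.

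\subsection{An additional obstruction}

We first show that some hypothesis on the graph is needed.

\begin{proposition}\label{prop:four}
Consider the linear compartment model with edges $1\to2$, $2\to3$, $3\to4$, $4\to2$ of rates $c_1,\ldots,c_4$, a leak of rate $c_5$ at $4$, input at $1$ and output $x_4$. It is locally identifiable and has no $\FF$-realization that is positive on $[1/2,10]^5$.
\end{proposition}
\begin{proof}
Put $\sigma=c_2+c_3$ and $\tau=c_4+c_5$. Then $H=\kappa/\chi$, where $\kappa=c_1c_2c_3$ and
\[
\chi=(s+c_1)g,\qquad g=s^3+(\sigma+\tau)s^2+(c_2c_3+\sigma\tau)s+c_2c_3c_5.
\]
The data $(\kappa,c_1,g)$ are equivalent to $(c_1,c_2c_3,c_5,\sigma+\tau,\sigma\tau)$. So they are local coordinates at positive points with $c_2\neq c_3$ and $\sigma\neq\tau$. We apply Lemma~\ref{lem:wall} to the discriminant $\Delta$ of $p=\chi/\kappa$. It is irreducible, and a quartic with one double and two simple roots is a smooth zero of it.

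At $\bc=(1,3,6,2,9)$, we have $g=(s+2)(s+9)^2$, which is coprime to $s+1$. So this point is regular. This proves local identifiability and (W1).

At $\bc=(1,2,3,1,3)$, we have $\chi=(s+1)^2(s^2+8s+18)$. On one side of $\Delta=0$, the two roots near $-1$ are real. Then $\chi$ factors as $(s+c_1)g$ with $(c_1,g)$ close to its given value, so this side lies in $\cS$. On the other side, the poles of largest real part are a nonreal conjugate pair, so the impulse response changes sign. This proves (W2).
\end{proof}

\subsection{Preparation step: bounded identifiable coordinates}\label{sec:coords}

For the rest of the paper, $\Omega$ is a compact box, and $\Sigma$ is a system~\eqref{eq:lin} with $n$ states, $m$ inputs and at least one output, satisfying the following condition.
\begin{enumerate}[label=(SC),leftmargin=*]
\item The entries of $A,B,C$ are polynomials in $\bc$. At every point of $\Omega$, the system is compartmental, $A$ is irreducible, and no column of $B$ and no row of $C$ is zero.
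\end{enumerate}
Every strongly connected linear compartment model satisfies (SC).

Let $\mu\in\KK[s]$ be the monic polynomial of least degree with $C\mu(A)=0$. It divides $\det(sI-A)$, so its coefficients are polynomials in $\bc$ by Gauss's lemma. Let $O$ be the matrix with block rows $CA^j$, $0\leq j<\deg\mu$, and let $V$ be its column space. Let $A_0$ be the block companion matrix of $\mu$, let $B_0=OB$, and let $C_0$ be the projection onto the first block. Then
\[
A_0O=OA,\qquad C_0O=C.
\]
By Lemma~\ref{lem:lift}, the system $(A_0,B_0,C_0)$ restricted to $V$ has the IO-ideal of $\Sigma$.

These data are defined over $\FF$. Indeed, the space of linear forms in the IO-ideal has a basis over $\FF$. A form $\alpha(\partial)\by-\beta(\partial)\bu$ with $\alpha=\sum_j\alpha_js^j$ belongs to it if and only if $\sum_j\alpha_jCA^j=0$ and $\beta=\alpha H$. So the space of such $\alpha$ is defined over $\FF$, and with it $\mu$ and the annihilator of $V$. The map $\alpha\mapsto\alpha H$ is also defined over $\FF$. Hence so are $\mu H$ and the coefficients $CA^jB$ of $H$ at infinity.

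In particular, the orthogonal projector $\Pi$ onto $V$ has entries in $\FF$. They are bounded by $1$ at real points. Let $X$ be the closure of the set of values of $\xi=(A_0,B_0,\Pi)$ at generic points of $\Omega$. It is a compact semialgebraic set of dimension at most $\ell$, where from now on $\ell$ is the transcendence degree of $\FF$ over $\RR$.

Every $\xi\in X$ is a limit along a sequence of generic points that converges to some $\bc\in\Omega$. We say that $\bc$ lies over $\xi$. By continuity, the image $V_\xi$ of $\Pi$ is $A_0$-invariant and contains the image of $O(\bc)$. Moreover, the characteristic polynomial of $A_0$ on $V_\xi$ divides that of $A(\bc)$.

By the Perron--Frobenius theorem, $A(\bc)$ has a simple eigenvalue $\rho\leq0$ that exceeds the real parts of the others, with an eigenvector $\pi>0$. Since $C\pi>0$, the vector $v=O\pi$ is nonzero, and we scale $\pi$ so that the first coordinate of $v$ is $1$. Thus $\rho$ is also the simple dominant eigenvalue of $A_0$ on $V_\xi$, and
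\[
V_\xi=\RR v\oplus Z_\xi,\qquad Z_\xi=(A_0-\rho I)V_\xi.
\]
It follows that $\rho$, $v$ and $Z_\xi$ depend only on $\xi$, and do so continuously.

Fix a real $\lambda>0$ so large that $M=A+\lambda I$ is invertible and has a positive diagonal on $\Omega$. Then $M\geq0$ and $M^n>0$. Put $M_0=A_0+\lambda I$. We write $T$ both for $M/(\rho+\lambda)$ and for $M_0/(\rho+\lambda)$.

\subsection{Technical results: invariant polytopes}

A polytope $Q$ in a real vector space on which $T$ acts is called \emph{contracted} if $0\in\inte Q$ and $TQ\subseteq\inte Q$. The image of a contracted polytope under a linear surjection that commutes with $T$ is contracted.

\begin{definition}
A polytope $Q\subseteq Z_\xi$ is \emph{admissible} if it is contracted, $C_0(v+z)>0$ for all $z\in Q$, and every column of $M_0^{2n}B_0$ is a positive multiple of a point of $v+\inte Q$.
\end{definition}

These conditions are open in $\xi$ and in a finite list of points spanning $Q$.

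\begin{lemma}\label{lem:local}
For every $\xi\in X$, there is an admissible polytope with at most $n^3$ vertices.
\end{lemma}
\begin{proof}
Take $\bc$ over $\xi$, and put $Y=(A-\rho I)\RR^n$. This is the kernel of the positive left eigenvector of $A$. So $\Gamma=\{z\in Y\mid\pi+z\geq0\}$ is a simplex with $n$ vertices and $0\in\inte\Gamma$. We have $T\Gamma\subseteq\Gamma$ and $T^n\Gamma\subseteq\inte\Gamma$. Choose $\theta>1$ with $\theta^nT^n\Gamma\subseteq\inte\Gamma$. As in the usual construction of an adapted norm, put
\[
Q_1=\conv\bigcup_{j=0}^{n-1}\theta^jT^{n+j}\Gamma.
\]
This polytope has at most $n^2$ vertices. Since $T$ is invertible, $0\in\inte Q_1$, and
\[
\theta TQ_1\subseteq Q_1,\qquad Q_1\subseteq\theta^nT^n\Gamma\subseteq\inte\Gamma,\qquad T^{2n}\Gamma\subseteq\inte(T^n\Gamma)\subseteq\inte Q_1.
\]
Every column of $B$ is a positive multiple of a point of $\pi+\Gamma$, and $C$ is positive on $\pi+\inte\Gamma$. Hence $OQ_1$ satisfies all conditions of admissibility, with interiors taken in the subspace $OY\subseteq Z_\xi$.

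We enlarge this polytope along a composition series of $\RR[T]$-modules from $OY$ to $Z_\xi$, which has at most $n-1$ steps. Let $Z'\subset Z''$ be one step, and let $Q'$ satisfy the conditions relative to $Z'$. The simple module $Z''/Z'$ corresponds to an irreducible factor of the characteristic polynomial of $T$ on $Y$. So it is a quotient of $Y$. The image $\bar Q$ of $Q_1$ in it has at most $n^2$ vertices and satisfies $0\in\inte\bar Q$ and $\theta T\bar Q\subseteq\bar Q$. Lift its vertices to points $z_i\in Z''$, and put $Q''=\conv(Q'\cup\{\eps z_i\}_i)$ for small $\eps>0$.

The relative interior of $Q'$ lies in $\inte Q''$. Indeed, suppose that a linear form attains its maximum over $Q''$ at a relative interior point of $Q'$. Then it vanishes on $Z'$ and induces a form that is at most $0$ on $\bar Q$, so it is zero.

Next, $Tz_i=\theta^{-1}z_i^*+z_i'$ with $z_i^*\in\conv\{z_j\}_j$ and $z_i'\in Z'$. Thus
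\[
T(\eps z_i)=\theta^{-1}\,\eps z_i^*+(1-\theta^{-1})\,\frac{\eps z_i'}{1-\theta^{-1}}.
\]
For small $\eps$, the last fraction lies in the relative interior of $Q'$, so $T(\eps z_i)\in\inte Q''$. Also $C_0(v+\eps z_i)>0$ for small $\eps$. Hence $Q''$ satisfies the conditions relative to $Z''$. Each step adds at most $n^2$ vertices, which gives the bound.
\end{proof}

To combine these polytopes, we use the standard covering of an $\ell$-dimensional space by $\ell+1$ families of disjoint small sets (cf.~\cite{Ost}). This keeps the size independent of the box.

\begin{lemma}\label{lem:global}
There is a matrix $P$ with $(\ell+1)n^3$ columns, polynomial in $\xi$, such that, for all $\xi\in X$,
\begin{enumerate}
\item the columns of $P$ lie in $V_\xi$, span it, and have positive $v$-components;
\item $C_0P>0$;
\item the columns of $M_0P$ and of $M_0^{2n}B_0$ lie in the interior, relative to $V_\xi$, of the cone generated by the columns of $P$.
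\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local} and openness, every point of $X$ has a neighborhood with $n^3$ continuous sections of $Z_\xi$ that span an admissible polytope. Triangulate $X$ so finely that every vertex star lies in such a neighborhood. For $0\leq j\leq\ell$, let $U_j$ be the union of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. For fixed $j$, these stars are pairwise disjoint. So $U_j$ carries continuous sections $z_{j,1},\ldots,z_{j,n^3}$ that span an admissible polytope $Q_j$.

The sets $U_j$ cover $X$. Choose continuous functions $t_j\colon X\to[0,1]$, supported in $U_j$, with $\max_jt_j=1$. The sections $t_jz_{j,i}$ extend continuously by zero to $X$. At each point, their convex hull $Q$ contains some $Q_j$ and is spanned by $0$ and the contracted polytopes $t_jQ_j\subseteq Q_j$ with $t_j>0$. Hence $Q$ is admissible.

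Since $M_0(v+z)=(\rho+\lambda)(v+Tz)$, the continuous matrix with columns $v+t_jz_{j,i}$ has properties 1--3. Approximate it uniformly on $X$ by a polynomial matrix $P_1$ and put $P=\Pi P_1$. By openness and compactness, a sufficiently close approximation keeps the three properties.
\end{proof}

\subsection{Main theorem for compact ranges}

\begin{theorem}\label{thm:box}
Let $\Omega$ be a compact box of positive parameter values. Let $\Sigma$ be a strongly connected linear compartment model, or more generally a system satisfying \textup{(SC)}, with $n$ compartments, $m$ inputs and at least one output. Let $\ell\leq k$ be the transcendence degree of $\FF$. Then $\Sigma$ has an $\FF$-realization that is compartmental on $\Omega$ and has at most $(\ell+1)n^3+2mn$ compartments.
\end{theorem}
\begin{proof}
Take $P$ from Lemma~\ref{lem:global}, and let $R=(M_0P\mid M_0^{2n}B_0)$. We first find a matrix $W>0$, rational in $\xi$ and defined on all of $X$, with $PW=R$.

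The matrix $P^\dagger=P^T(PP^T+I-\Pi)^{-1}$ is rational, is defined on $X$, and satisfies $PP^\dagger=\Pi$. So the correction
\[
W\mapsto W+P^\dagger(R-PW)
\]
turns any matrix into a solution and fixes solutions. At each point of $X$, a positive solution exists, because an interior point of a cone is a positive combination of all its generators. The correction extends it to a continuous positive solution nearby. A partition of unity then gives a continuous positive solution on $X$. Approximating it by a polynomial matrix and correcting once more gives the required $W$.

Write $W=(G\mid E)$ and substitute $\xi=\xi(\bc)$. We obtain matrices over $\FF$ with
\[
M_0P=PG,\qquad M_0^{2n}B_0=PE,
\]
where $G>0$ and $E>0$ for generic $\bc\in\Omega$. Consider the following system with states $\bz$ and $\mathbf w_0,\ldots,\mathbf w_{2n-1}$, where each $\mathbf w_j$ has $m$ components:
\[
\tilde\Sigma=\begin{cases}
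\mathbf w_0'=-\lambda\mathbf w_0+\bu,\\
\mathbf w_j'=-\lambda\mathbf w_j+\mathbf w_{j-1}\qquad(1\leq j<2n),\\
\bz'=(G-\lambda I)\bz+E\mathbf w_{2n-1},\\
\by=\sum_jC_0M_0^jB_0\mathbf w_j+C_0P\bz.
\end{cases}
\]
It has coefficients in $\FF$. It is positive on $\Omega$, because $C_0M_0^jB_0=CM^jB\geq0$. The map $\bx_0=\sum_jM_0^jB_0\mathbf w_j+P\bz$ is onto $V$ and satisfies
\[
\bx_0'=-\lambda\bx_0+M_0\bx_0+B_0\bu=A_0\bx_0+B_0\bu,\qquad\by=C_0\bx_0.
\]
By Lemma~\ref{lem:lift}, $\tilde\Sigma$ is an $\FF$-realization of $\Sigma$.

It remains to rescale the states so that the column sums become nonpositive. The $v$-components of the columns of $P$ form a positive left eigenvector of $G$ with eigenvalue $\rho+\lambda$. So the spectral radius of $G$ is $\rho+\lambda\leq\lambda$. For a matrix $G>0$, this implies $\adj(\lambda I-G)>0$ and $\det(\lambda I-G)\geq0$~\cite[Chapter~XIII]{Gan}. Hence the row $\omega=\mathbf 1^T\adj(\lambda I-G)$ is positive, has entries in $\FF$, and satisfies
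\[
\omega(G-\lambda I)=-\det(\lambda I-G)\,\mathbf 1^T\leq0.
\]
Multiply the components of $\bz$ by the entries of $\omega$, and those of $\mathbf w_j$ by the entries of $\lambda^{j-2n}\omega E$. In the rescaled system, the columns belonging to $\bz$ have nonpositive sums, and those belonging to the $\mathbf w_j$ have sum zero.
\end{proof}

\begin{remark}
Tree models are strongly connected. So a tree model that violates condition 3 of Theorem~\ref{thm:tree} has compartmental $\FF$-realizations of one fixed size on all compact boxes, but no positive $\FF$-realization of any size on their union. We do not know the least possible number of compartments in Theorem~\ref{thm:box}. We also do not know which models that are not strongly connected satisfy its conclusion.
\end{remark}

\end{document}
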